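# Testing a Population of Gaussian Covariance Matrices for Common Eigenvectors: Pairwise Commutators and Optimal Sample Sizes

Claude

*Autonomous unpublished manuscript*

## Summary

Regression of individual-specific co-expression networks on covariates becomes explicit when all the covariance matrices share their eigenvectors. This paper determines how much data is needed to check that assumption. Each of $n$ individuals has a random $d\times d$ covariance matrix with eigenvalues in $[0,1]$ and contributes $m\ge2$ centered Gaussian cells. To distinguish common eigenvectors from a fixed, sufficiently small, normalized mean squared departure, the necessary and sufficient number of individuals is of order
$$
(\log d)^{1/2}+\frac dm\min\Big(1,\frac{\log d}{m}\Big).
$$
When $m\ge\log d$, a polynomial-time test based on pairwise commutators attains this order. For smaller $m$ we use a search over bases. The main tool is a stability theorem for arbitrarily many symmetric matrices of norm at most one. If their normalized mean squared commutator is $\delta^2$, then a single orthonormal basis nearly diagonalizes them on average whenever $\delta^2\log d$ is small. This threshold is sharp, and the error bound is optimal up to a logarithmic factor.

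*Some key words:* Almost commuting matrices; Common principal components; Goodness of fit; Minimax testing; Single cell gene expression.

## 1. Introduction

Single cell studies of large cohorts provide one gene expression covariance matrix for each donor (Yazar et al., 2022). To relate these matrices to covariates, Auddy et al. (2024) specialize Fréchet regression and the Wasserstein F-test (Petersen & Müller, 2019; Petersen et al., 2021) to Gaussian responses. They assume that the covariance matrices are simultaneously diagonalizable. This gives a closed form for the statistic and allows cells to be pooled across donors. They support the assumption with a plot of eigenvalues. Xu & Li (2025) dispense with it, in a theory for fixed dimension and observed matrices.

Whether donors share their axes of co-expression is also a scientific question, and it is the hypothesis of common principal components. The available tests, including the likelihood ratio test of Flury (1984), the rank tests of Hallin et al. (2013) and the commutator tests of Xu et al. (2024), are developed for a fixed dimension and a fixed number of large samples. In a single cell study the number of matrices is large, and an individual may have fewer cells of a given type than there are genes.

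Symmetric matrices have a common eigenbasis exactly when every pair commutes, so it is natural to average squared commutators over pairs of individuals. The difficulty is power: a population might be nearly commuting in pairs and yet far from every common basis. Existing stability bounds in the normalized Frobenius norm do not settle this. Glebsky (2010) and Filonov & Kachkovskiy (2010) iterate a construction for two matrices. The latter obtain the distance $5\delta_{\max}^{1/4^{n-1}}$ for $n$ contractions whose commutators all have normalized norm at most a sufficiently small $\delta_{\max}$. Bansil & Kachkovskiy (2026) improve these bounds, again by iteration. Such bounds deteriorate with $n$. Chao et al. (2017) show, in operator norm, that large families with small pairwise commutators can behave very differently from commuting ones.

In this paper we prove a bound that does not depend on the number of matrices. It uses only the average commutator, at the price of a factor $(\log d)^{1/2}$ that we show to be necessary. We then construct two tests and prove a matching lower bound. Together they give the order of the required number of individuals for every $d\ge 2$ and $m\ge2$, for Gaussian cells, bounded eigenvalues and a fixed small separation. No eigenvalue gap is assumed.

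Several ideas in the proofs come from elsewhere. Conditioning repeatedly until an entropy stops falling is the device of Raghavendra & Tan (2012) and, for matrices, of Brandão & Harrow (2017). We convert a frame to a basis with the sequential sampler of Hough et al. (2006); pivoted orthogonalization was used to find localized bases by Damle et al. (2015). Unbiased trace statistics are standard in covariance testing (Cai & Ma, 2013), and our lower bound uses Lindeberg's replacement method.

## 2. A Population of Covariance Matrices

### 2.1. Model for single cell data

Let $\Sigma_1,\dots,\Sigma_n$ be independent draws from an unknown law $P$ on $\{\Sigma\in\mathbb R^{d\times d}:0\preceq\Sigma\preceq I\}$. Given these matrices, we observe independent vectors
$$
Y_{ij}\sim N_d(0,\Sigma_i),\qquad i=1,\dots,n;\quad j=1,\dots,m. \tag{1}
$$
Throughout, $d\ge2$ and $m\ge2$. Any known upper bound on the eigenvalues reduces to this case by scaling. Unknown individual means cost one cell each, by the Helmert transformation.

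We write $\|\cdot\|$ for the operator or Euclidean norm, $\|\cdot\|_{\rm F}$ and $\langle\cdot,\cdot\rangle$ for the Frobenius norm and inner product, and $[A,B]=AB-BA$.

### 2.2. Distance from simultaneous diagonalizability

Let $P$ be any law on real symmetric $d\times d$ matrices with $\|A\|\le1$, and let $A,A'$ be independent draws from it. Define
$$
\Delta(P)=\min_{U\in O(d)}\frac1d\,\mathbb E\|\mathrm{off}(U^\top AU)\|_{\rm F}^2,\qquad 
\delta^2(P)=\frac1d\,\mathbb E\|[A,A']\|_{\rm F}^2,
$$
where $\mathrm{off}$ sets the diagonal to zero. Thus $\Delta(P)=0$ exactly when one basis diagonalizes almost every matrix of the population. In model (1) we test
$$
H_0:\Delta(P)=0\qquad\text{versus}\qquad H_1:\Delta(P)\ge\epsilon. \tag{2}
$$
The risk of a test is its largest type I error probability plus its largest type II error probability.

*Remark 1.* (Wasserstein distance) For a population in (1), let $\Delta_W(P)$ be the minimum over $U$ of
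$$
d^{-1}\mathbb E\min_\Lambda d_W^2\{N(0,\Sigma),N(0,U\Lambda U^\top)\},
$$
where $\Lambda$ is diagonal and $0\preceq\Lambda\preceq I$. The distance between two centered Gaussian laws is $d_W=\min_{O\in O(d)}\|\Sigma^{1/2}-\Sigma'^{1/2}O\|_{\rm F}$ (Bhatia et al., 2019). This gives $\|\Sigma-\Sigma'\|_{\rm F}\le2d_W$. Also $d_W^2\le\mathrm{tr}|\Sigma-\Sigma'|\le d^{1/2}\|\Sigma-\Sigma'\|_{\rm F}$ (Powers & Størmer, 1970). Hence $\Delta/4\le\Delta_W\le\Delta^{1/2}$, and the sample size orders below also hold when a small fixed separation is measured by $\Delta_W$.

## 3. From Pairwise Commutators to Common Eigenvectors

The quantity $\delta$ involves two individuals at a time, whereas $\Delta$ requires one basis for all of them. The following theorem connects the two.

**Theorem 1.** *(i) Let $P$ be any law on real symmetric $d\times d$ matrices with $\|A\|\le1$, and put $\eta=\delta(P)(\log d)^{1/2}$. Then*
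$$
\delta^2(P)/16\le\Delta(P)\le12\,\eta\max\{1,\log(1/\eta)\}, \tag{3}
$$
*where the right side is zero if $\eta=0$.*

*(ii) For every $d\ge2$ and $0<\eta\le1/2$ there is such a law with $\delta(P)(\log d)^{1/2}=\eta$ and $\Delta(P)\ge\eta/5$.*

*Remark 2.* (Sharp threshold) For a given sequence $\delta_d$, the condition $\delta(P_d)\le\delta_d$ forces $\Delta(P_d)\to0$ if and only if $\delta_d^2\log d\to0$. Taking $P$ uniform on $n$ given matrices yields a deterministic bound that is free of $n$.

*Remark 3.* (The extremal population) Let
$$
X=\begin{pmatrix}0&1\\1&0\end{pmatrix},\qquad Z=\begin{pmatrix}1&0\\0&-1\end{pmatrix},
$$
and let $X_a,Z_a$ act on the $a$th factor of a tensor power of $\mathbb R^2$. Two draws from $\{X_1,Z_1,\dots,X_p,Z_p\}$ commute except with probability $1/(2p)$. Yet no vector is nearly an eigenvector of both $X_a$ and $Z_a$. These matrices fit in dimension $2^p$, which is the source of the logarithm.

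## 4. Tests for Simultaneous Diagonalizability

### 4.1. Commutator test

Put $h=\lfloor m/2\rfloor$. Let $S_i$ and $S_i'$ be the averages of $Y_{ij}Y_{ij}^\top$ over $1\le j\le h$ and $h<j\le2h$, respectively. For $n\ge2$ define
$$
T=\frac1{dn(n-1)}\sum_{i\ne j}\big\langle[S_i,S_j],[S_i',S_j']\big\rangle,\qquad
\delta_n^2=\frac1{dn(n-1)}\sum_{i\ne j}\|[\Sigma_i,\Sigma_j]\|_{\rm F}^2 .
$$
The statistic $T$ takes $O(nmd^2+n^2d^3)$ operations and does not require an estimate of the eigenvectors. Write
$$
\nu=nm^2,\qquad\sigma=\nu^{-1/2}+d/\nu .
$$

**Proposition 1.** *For each $\alpha\in(0,1)$ there is a constant $K_\alpha$ such that, in model (1) and conditionally on any $\Sigma_1,\dots,\Sigma_n$, with probability at least $1-\alpha$,*
$$
|T-\delta_n^2|\le\delta_n^2/2+K_\alpha\sigma .
$$

The commutator test rejects $H_0$ when $T>K_{\alpha/3}\sigma$.

*Remark 4.* (Confirming the assumption) Proposition 1 gives the upper confidence bound $\delta_n^2\le2(T+K_\alpha\sigma)$. Apply Theorem 1 to the uniform law on $\Sigma_1,\dots,\Sigma_n$, for which $\delta^2\le\delta_n^2$. The result is an upper confidence bound on the distance of the observed cohort from simultaneous diagonalizability.

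### 4.2. Search test

With very few cells per individual, it is better to estimate $\Delta$ directly. Put $\tau^2=72/\epsilon$. For a unit vector $v$, let $s_i(v)$ and $s_i'(v)$ be the averages of $\min\{(v^\top Y_{ij})^2,\tau^2\}$ over the same two sets of cells. Define
$$
\widehat q(v)=\frac1n\sum_is_i(v)s_i'(v),\qquad
\widehat\Delta=\frac1{nd}\sum_i\langle S_i,S_i'\rangle-\max_{U\in O(d)}\frac1d\sum_k\widehat q(u_k),
$$
where $u_k$ are the columns of $U$. The search test rejects $H_0$ when $\widehat\Delta>\epsilon/2$.

**Theorem 2.** *For $\epsilon,\alpha\in(0,1)$ there is $C=C(\epsilon,\alpha)$ such that the following hold for problem (2) in model (1).*

*(i) If $n\ge C(\log d)^{1/2}$ and $nm^2\ge Cd\log d$, the commutator test has risk at most $\alpha$.*

*(ii) If $n\ge C\log d$ and $nm\ge Cd$, the search test has risk at most $\alpha$.*

## 5. Optimal Numbers of Individuals and Cells

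We next show that no procedure improves on the better of these two tests by more than a constant factor.

**Theorem 3.** *Let $0<\epsilon\le1/128$ and $\alpha\in(0,1)$. There is $c=c(\alpha)>0$ such that every test of (2) in model (1) has risk at least $1-\alpha$ if either*

*(i) $n\le c(\log d)^{1/2}$, or*

*(ii) $nm\le cd$ and $nm^2\le cd\log d$.*

*This remains true if all eigenvalues are known to lie in $[1/4,3/4]$.*

**Corollary 1.** *Fix $0<\epsilon\le1/128$ and $\alpha\in(0,1/2)$. Uniformly in $d\ge2$ and $m\ge2$, the smallest $n$ for which some test of (2) in model (1) has risk at most $\alpha$ is, within factors depending only on $\epsilon$ and $\alpha$,*
$$
n_*=(\log d)^{1/2}+\frac dm\min\Big(1,\frac{\log d}m\Big).
$$

*Remark 5.* (Three regimes) The corollary reads as follows.

| Cells per individual | Necessary and sufficient | Attained by |
|---|---|---|
| $2\le m\le\log d$ | $nm\gtrsim d$ | search test |
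| $\log d\le m\le d^{1/2}(\log d)^{1/4}$ | $nm^2\gtrsim d\log d$ | commutator test |
| $m\ge d^{1/2}(\log d)^{1/4}$ | $n\gtrsim(\log d)^{1/2}$ | commutator test |

The first line has the same form as the condition on the total number of cells under which Auddy et al. (2024) estimate the pooled covariance matrix. In the second regime, for $m\gg\log d$, the assumption can be tested with far fewer cells in total than there are genes. In the third regime, further cells do not reduce the order of the number of individuals.

## 6. Discussion

We have shown that simultaneous diagonalizability of a population can be assessed from pairs of individuals, and have found the order of the sample size needed at a fixed separation. The factor $\log d$ in the middle regime is intrinsic: the extremal population of Theorem 1 also produces the statistical lower bound.

Several questions remain open. A factor $\log(1/\eta)$ separates the two parts of Theorem 1, and we have not determined the optimal dependence of the sample size on $\epsilon$. We know no polynomial-time algorithm for the search statistic. For $m<\log d$, the guarantee for the commutator test exceeds $n_*$ by a factor of order $(\log d)/m$. Finally, the critical value comes from Chebyshev's inequality and is conservative. Its calibration in practice, particularly for sparse count data, is not studied here.

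## 7. Appendix - Proofs

Unless stated otherwise, $C$ denotes an absolute constant. For a unit vector $v$ put
$$
\mathrm{sp}(v)=\mathbb E\{\|Av\|^2-(v^\top Av)^2\}=\mathbb E\min_{y\in\mathbb R}\|(A-yI)v\|^2\le1 .
$$
Then $d\Delta(P)$ is the minimum of $\sum_k\mathrm{sp}(u_k)$ over orthonormal bases.

Both $\mathrm{sp}$ and $\delta$ depend on $P$ only through $\mathbb E(A\otimes A)$. By Carathéodory's theorem, we may therefore assume in the proof of Theorem 1(i) that $P$ has finite support. We first find an overcomplete system of approximate common eigenvectors, and then extract a basis.

**Lemma 1.** *If $P$ has finite support and $\delta=\delta(P)>0$, there are finitely many vectors $\phi_x$ and real functions $y_x(A)$ such that*
$$
\sum_x\phi_x\phi_x^\top=I,\qquad\sum_x\mathbb E\|\{A-y_x(A)I\}\phi_x\|^2\le3d\eta .
$$

*Proof.* Let $M_\pm(A)=\{(I\pm A/2)/2\}^{1/2}$, so that $M_+^2+M_-^2=I$. For a sequence $\omega=(A_1,\xi_1,\dots,A_t,\xi_t)$ of support points and signs, put
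$$
K_\omega=\Big(\prod_{r=1}^tP\{A_r\}\Big)^{1/2}M_{\xi_t}(A_t)\cdots M_{\xi_1}(A_1),
$$
with $K_\omega=I$ when $t=0$. Summing over sequences of length $t$ gives $\sum_\omega K_\omega^\top K_\omega=\sum_\omega K_\omega K_\omega^\top=I$. Define
$$
\pi_\omega=\|K_\omega\|_{\rm F}^2/d,\qquad\rho_\omega=K_\omega^\top K_\omega/\|K_\omega\|_{\rm F}^2,\qquad H_t=\sum_\omega\pi_\omega\mathcal S(\rho_\omega),
$$
where $\mathcal S(\rho)=-\mathrm{tr}(\rho\log\rho)$. Then $H_0=\log d$ and $H_t\ge0$.

We first bound the commutators of $K_\omega$. Let $\Phi(B)=\mathbb E\sum_\pm M_\pm(A)BM_\pm(A)$, and let $g(a)$ be the unit vector in $\mathbb R^2$ with coordinates $\{(1\pm a/2)/2\}^{1/2}$. In an eigenbasis of $A$, the map inside the expectation multiplies the entry of $B$ indexed by eigenvalues $a,a'$ by $g(a)^\top g(a')\in[0,1]$. Hence $\Phi$ is self-adjoint with spectrum in $[0,1]$, and $I-\Phi^t\preceq t(I-\Phi)$. On $[-1,1]$,
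$$
\|g'(a)\|^2=\{16(1-a^2/4)\}^{-1}\le1/12,
$$
so $2\{1-g(a)^\top g(a')\}=\|g(a)-g(a')\|^2\le(a-a')^2/12$. For symmetric $B$ it follows that
$$
\sum_\omega\|[K_\omega,B]\|_{\rm F}^2=2\langle B,(I-\Phi^t)B\rangle\le2t\langle B,(I-\Phi)B\rangle\le\frac t{12}\mathbb E\|[A,B]\|_{\rm F}^2. \tag{4}
$$

Next fix $\omega$ and a support point $A$ with spectral projections $\Pi_a$, and write $K=K_\omega$. Define random variables $(a,a',\xi)$ by
$$
\mathrm{pr}(a,a')=\frac{\|\Pi_aK\Pi_{a'}\|_{\rm F}^2}{\|K\|_{\rm F}^2},\qquad\mathrm{pr}(\xi=\pm\mid a,a')=\frac{1\pm a/2}2 .
$$
Writing $E$ for expectation under this law, we have $E(a-a')^2=\|[K,A]\|_{\rm F}^2/\|K\|_{\rm F}^2$. Moreover,
$$
\mathrm{pr}(a'\mid\xi)=\mathrm{tr}(\Pi_{a'}\rho_{\omega,A,\xi}),\qquad\sum_\xi\mathrm{pr}(\xi)\rho_{\omega,A,\xi}=\rho_\omega .
$$
For variables of this form, the bound of Holevo (1973) states that the mutual information satisfies
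$$
\mathcal I(\xi;a')\le\mathcal S(\rho_\omega)-\sum_\xi\mathrm{pr}(\xi)\mathcal S(\rho_{\omega,A,\xi}).
$$
Since $\mathrm{pr}(\xi=+\mid a')=1/2+E(a\mid a')/4$, Pinsker's inequality gives $\mathcal I(\xi;a')\ge\mathrm{var}\{E(a\mid a')\}/8$. With $y_\omega(A)=E(a)$, we obtain
$$
\begin{aligned}
\frac{\|\{A-y_\omega(A)I\}K^\top\|_{\rm F}^2}{\|K\|_{\rm F}^2}&=E\{a'-E(a)\}^2\\
&\le2E\{a'-E(a\mid a')\}^2+2\,\mathrm{var}\{E(a\mid a')\}\\
&\le2E(a-a')^2+16\,\mathcal I(\xi;a').
\end{aligned}
$$
Multiply by $\pi_\omega P\{A\}$ and sum over $\omega$ and $A$. Using (4) and $\pi_\omega P\{A\}\mathrm{pr}(\xi)=\pi_{\omega,A,\xi}$, we get
$$
\frac1d\sum_\omega\mathbb E\|\{A-y_\omega(A)I\}K_\omega^\top\|_{\rm F}^2\le\frac{t\delta^2}6+16(H_t-H_{t+1}).
$$
The average of the right side over $t=0,\dots,t_0-1$ is at most $(t_0-1)\delta^2/12+16(\log d)/t_0$. For $t_0=\lceil12(\log d)^{1/2}/\delta\rceil$ this is at most $7\eta/3$. Choose a $t$ at which the right side does not exceed its average, and take as the $\phi_x$ the columns of all the $K_\omega^\top$. □

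**Lemma 2.** *Suppose that finitely many vectors satisfy $\sum_x\phi_x\phi_x^\top=I$ and $\sum_x\mathbb E\|\{A-y_x(A)I\}\phi_x\|^2\le d\gamma$, where $0<\gamma\le1/4$. Then*
$$
\Delta(P)\le2\gamma+4\gamma[1+\log\{1/(4\gamma)\}].
$$

*Proof.* Let $F$ have rows $\phi_x^\top$ and let $Y=\mathrm{diag}\{y_x(A)\}$. Then $F^\top F=I$ and $\mathbb E\|FA-YF\|_{\rm F}^2\le d\gamma$.

Start from the projection $Q_d=FF^\top$. For $k=d,\dots,1$, choose an index $x$ with probability $(Q_k)_{xx}/k$, independently of $A$, and set
$$
w_k=Q_ke_x/(Q_k)_{xx}^{1/2},\qquad Q_{k-1}=Q_k-w_kw_k^\top,\qquad v_k=F^\top w_k .
$$
Each $Q_k$ is a projection of rank $k$. The $v_k$ form an orthonormal basis of $\mathbb R^d$, and $Fv_k=w_k$. Therefore
$$
\|(A-y_xI)v_k\|^2\le2\|(FA-YF)v_k\|^2+2\|(Y-y_xI)w_k\|^2. \tag{5}
$$

Fix $A$. For a projection $Q$ define
$$
J(Q)=\mathrm{tr}(Y^2Q)-\mathrm{tr}(YQYQ)=\frac12\sum_{x,z}(y_x-y_z)^2Q_{xz}^2=\|(I-Q)YQ\|_{\rm F}^2 .
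$$
Given $Q_k=Q$, the mean of $\|(Y-y_xI)w_k\|^2$ is $2J(Q)/k$. We claim that $J$ does not increase in mean. With $w=w_k$,
$$
\begin{aligned}
J(Q_{k-1})-J(Q)&=-w^\top Y^2w+2w^\top YQYw-(w^\top Yw)^2\\
&\le-w^\top Y^2w+2w^\top YQYw-2y_xw^\top Yw+y_x^2 .
\end{aligned}
$$
The conditional mean of $ww^\top$ is $Q/k$, that of $y_xw^\top Yw$ is $\mathrm{tr}(YQYQ)/k$, and that of $y_x^2$ is $\mathrm{tr}(Y^2Q)/k$. The last line thus has conditional mean zero, which proves the claim. Initially,
$$
J(Q_d)=\|(I-Q_d)(YF-FA)\|_{\rm F}^2\le\|YF-FA\|_{\rm F}^2 .
$$

Averaged over $A$ and the random choices, the last term in (5) is consequently at most $4d\gamma/k$. Summed over $k$, the first term on the right of (5) has mean at most $2d\gamma$. Since also $\mathrm{sp}(v_k)\le1$, the mean of $\sum_k\mathrm{sp}(v_k)$ is at most
$$
2d\gamma+\sum_{k=1}^d\min(1,4d\gamma/k)\le2d\gamma+\int_0^d\min(1,4d\gamma/u)\,du .
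$$
Evaluating the integral gives the result. □

**Lemma 3.** *Let $A=w_1B_1\oplus\cdots\oplus w_LB_L\oplus0$ be $d\times d$. Suppose that the $w_l$ are uniform signs and the $B_l$ are uniform on the $b\times b$ matrices $\{X_1,Z_1,\dots,X_p,Z_p\}$, all independently. Then the law of $A$ has $\Delta\ge Lb/(2d)$.*

*Proof.* Since $(sX_a+tZ_a)^2=(s^2+t^2)I$, we have $(u^\top X_au)^2+(u^\top Z_au)^2\le\|u\|^4$ for every $u$. For a unit vector $v$ with components $v_l$ in the $L$ blocks,
$$
\mathrm{sp}(v)=\sum_l\{\|v_l\|^2-\mathbb E(v_l^\top B_lv_l)^2\}\ge\frac12\sum_l\|v_l\|^2 .
$$
Sum this over an orthonormal basis. □

*Proof of Theorem 1.* Write $A=A_{\rm diag}+A_{\rm off}$ in an optimal basis. Then
$$
[A,A']=[A_{\rm off},A']+[A_{\rm diag},A'_{\rm off}]
$$
has Frobenius norm at most $2\|A_{\rm off}\|_{\rm F}+2\|A'_{\rm off}\|_{\rm F}$. This gives $\delta^2\le16\Delta$.

If $\delta=0$, the support commutes and $\Delta=0$. If $\eta>1/12$, the upper bound follows from $\Delta\le1$. Otherwise, Lemmas 1 and 2 with $\gamma=3\eta$ give
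$$
\Delta\le12\eta\{3/2-\log12+\log(1/\eta)\}\le12\eta\log(1/\eta).
$$

For (ii), take $p=\lfloor\log_2d\rfloor$, $b=2^p$ and $L=1$ in Lemma 3, and multiply the matrix by $s\in(0,1]$. With $r=b/d>1/2$, we have $\delta^2=2rs^4/p$ and $\Delta\ge rs^2/2$. Since $\log2\le(\log d)/p\le2\log2$, every $\eta\le1/2$ is attained by some $s$. Finally, $\Delta/\eta\ge r^{1/2}/\{4(\log2)^{1/2}\}>1/5$. □

*Proof of Proposition 1.* Condition on the $\Sigma_i$, and put $N_i=S_i-\Sigma_i$ and $N_i'=S_i'-\Sigma_i$. These matrices are independent and centered, and $\mathbb E\langle N_i,B\rangle^2\le2\|B\|_{\rm F}^2/h$ for every $B$. A multilinear form in $k$ distinct noise matrices therefore has second moment at most $(2/h)^k$ times the sum of its squared coefficients.

For the form $\mathrm{tr}(N_{(1)}B_1\cdots N_{(k)}B_k)$ with $\|B_l\|\le1$, that sum is $\prod_l\|B_l\|_{\rm F}^2\le d^k$. Expand $\langle[S_i,S_j],[S_i',S_j']\rangle$ into sixteen terms according to which arguments are noise. Each is a signed sum of four traces. A term with $k\ge1$ noise factors thus has second moment at most $C(d/m)^k$. The terms without noise contribute $\delta_n^2$ to $T$, and the rest are of three kinds.

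A term with one noise factor has the form $\langle N_i,[[\Sigma_i,\Sigma_j],\Sigma_j]\rangle$. By independence over $i$ and the Cauchy–Schwarz inequality over $j$, these terms contribute second moment at most $C\delta_n^2/(dnm)$.

Terms with two noise factors from the same individual $i$ are, after summing over the other index, independent over $i$. They contribute at most $Cn^3(d/m)^2/(dn^2)^2=C/\nu$.

Terms with noise from both individuals are uncorrelated across distinct unordered pairs. They contribute at most $Cn^2\{(d/m)^2+(d/m)^4\}/(dn^2)^2\le C(1/\nu+d^2/\nu^2)$.

As $1/(dnm)\le\sigma$, we obtain $\mathbb E(T-\delta_n^2)^2\le C(\sigma\delta_n^2+\sigma^2)$. Chebyshev's inequality and the inequality of arithmetic and geometric means complete the proof. □

*Proof of Theorem 2(i).* Under $H_0$ we have $\delta_n=0$ almost surely, so the type I error is at most $\alpha/3$.

By Theorem 1 there is $c_\epsilon>0$ such that $\Delta\ge\epsilon/2$ implies $\delta^2\ge\mu_0$, where $\mu_0=c_\epsilon/\log d$. We show that, under $H_1$,
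$$
\mathrm{pr}(\delta_n^2<\mu_0/2)\le\frac{64}{\epsilon n}+\frac{16}{\mu_0n^2}. \tag{6}
$$
The kernel $\kappa(\Sigma,\Sigma')=\|[\Sigma,\Sigma']\|_{\rm F}^2/d$ is at most one, because $\|\Sigma-I/2\|\le1/2$. Put $\lambda=4\mu_0/\epsilon$. Consider symmetric kernels $w$ satisfying, almost everywhere,
$$
0\le w\le\kappa,\qquad\bar w(\Sigma)=\int w(\Sigma,\cdot)\,dP\le\lambda .
$$
They form a weakly compact subset of $L^2(P\otimes P)$, so one of them maximizes $\mu=\iint w$. For this maximizer let $\mathcal B=\{\bar w\ge\lambda/2\}$. Then $w=\kappa$ almost everywhere on $\mathcal B^c\times\mathcal B^c$, since otherwise we could add $\min(\kappa-w,\lambda/2)$ there.

If $P(\mathcal B)>\epsilon/2$, then $\mu\ge\epsilon\lambda/4=\mu_0$. If not, the law of $\Sigma1\{\Sigma\notin\mathcal B\}$ has $\Delta\ge\epsilon/2$ and $\delta^2\le\mu$, so again $\mu\ge\mu_0$.

The U-statistic with kernel $w$ is at most $\delta_n^2$. It has mean $\mu$ and variance at most $4\lambda\mu/n+4\mu/n^2$. Chebyshev's inequality gives (6).

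For $C(\epsilon,\alpha)$ large, (6) is at most $\alpha/3$. Also $\nu\ge Cd\log d\ge C\log^2d$, which makes $4K_{\alpha/3}\sigma<\mu_0/2$. By Proposition 1, the type II error is at most $2\alpha/3$. □

*Proof of Theorem 2(ii).* Put $q(v)=\mathbb E(v^\top\Sigma v)^2$ and $q_n(v)=n^{-1}\sum_i(v^\top\Sigma_iv)^2$. Then
$$
\Delta=d^{-1}\mathbb E\|\Sigma\|_{\rm F}^2-\max_Ud^{-1}\sum_kq(u_k).
$$
It suffices to bound each of five errors by $\epsilon/12$, with total failure probability at most $\alpha/2$.

First, $(nd)^{-1}\sum_i\langle S_i,S_i'\rangle$ is unbiased for $d^{-1}\mathbb E\|\Sigma\|_{\rm F}^2$. Its variance is at most $9/n$, by the multilinear bound in the proof of Proposition 1.

Second, let $\zeta_i$ be independent uniform signs. Symmetrization and contraction (Ledoux & Talagrand, 1991, Theorem 4.12), followed by the bound for matrix Rademacher series (Tropp, 2015, Theorem 4.1.1), give
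$$
\mathbb E\sup_{\|v\|=1}|q_n(v)-q(v)|\le\frac8n\mathbb E\Big\|\sum_i\zeta_i\Sigma_i\Big\|\le8\{2\log(2d)/n\}^{1/2}.
$$
These two errors are small when $n\ge C(\epsilon,\alpha)\log d$. From now on, condition on the $\Sigma_i$.

Third, truncation lowers the mean of $s_i(v)$ by at most $3/\tau^2$. Hence $|\mathbb E\widehat q(v)-q_n(v)|\le6/\tau^2=\epsilon/12$.

Fourth, let $\bar S$ be the pooled second moment matrix of the $2nh$ cells used. On the sphere, $\widehat q-q_n$ is Lipschitz with constant $4\tau^3\|\bar S\|^{1/2}+4$. Adding independent $N(0,I-\Sigma_i)$ vectors makes the cells standard normal. Jensen's inequality and the Gaussian singular value bound (Davidson & Szarek, 2001, Theorem II.13) then give
$$
\mathbb E\|\bar S\|^{1/2}\le1+\{d/(2nh)\}^{1/2}\le2 .
$$
By Markov's inequality, passing to a net of mesh $r=r(\epsilon,\alpha)$ costs at most $\epsilon/12$ with the required probability. The net can be chosen with at most $(3/r)^d$ points.

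Fifth, changing one cell changes $\widehat q(v)$ by at most $\tau^4/(nh)$. The bounded differences inequality gives
$$
\mathrm{pr}\{|\widehat q(v)-\mathbb E\widehat q(v)|>\epsilon/12\}\le2\exp\{-nh\epsilon^2/(144\tau^8)\}.
$$
A union bound over the net applies when $nm\ge C(\epsilon,\alpha)d$.

Thus $|\widehat\Delta-\Delta|\le5\epsilon/12$ with probability at least $1-\alpha/2$, for every $P$. □

*Proof of Theorem 3.* We construct priors on $H_0$ and $H_1$ under which the laws of the data are within $\alpha$ in total variation. All covariance matrices have the form $I/2+A/4$ with $\|A\|\le1$, so that $\Delta$ is $1/16$ of its value for the law of $A$.

For (i), take the alternative from Lemma 3 with $p=\lfloor\log_2d\rfloor$, $b=2^p$ and $L=1$. It has $\Delta\ge1/64$. For the null, first select one of $X_a,Z_a$ at random for each $a$, and let $B_1$ be uniform on the $p$ selected matrices, which commute. Under both priors, individuals draw their indices $a$ independently and uniformly. Given distinct indices, the laws of $(\Sigma_1,\dots,\Sigma_n)$ coincide. The total variation distance is therefore at most $n^2/(2p)\le c^2$.

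For (ii), we may take $c\le1/64$ and assume $d\ge d_0(\alpha)$, because the hypothesis is void for smaller $d$ once $c$ is small. Put
$$
p=\lfloor(\log_4d)/20\rfloor,\qquad b=4^p\le d^{1/20},\qquad L=\lfloor d/(2b)\rfloor .
$$
On $(\mathbb R^2)^{\otimes2p}$ consider the families
$$
\mathcal A_0=\{\pm Z_1,\dots,\pm Z_{2p}\},\qquad\mathcal A_1=\{\pm X_1,\pm Z_1,\dots,\pm X_p,\pm Z_p\}.
$$
Under hypothesis $r\in\{0,1\}$, each individual's matrix $A$ consists of $L$ independent uniform draws from $\mathcal A_r$ along the diagonal, followed by a zero block. The whole population is then rotated by one Haar orthogonal matrix. The null populations have $\Delta=0$. By Lemma 3, the alternatives have $\Delta\ge Lb/(32d)\ge1/128$. We multiply the data by $2^{1/2}$, so that the covariance matrices become $I+A/2$.

*Step 1: reduction to one block.* Let $\mathbf Y$ be the $d\times nm$ data matrix. By rotation invariance, its law given $\mathbf Y^\top\mathbf Y$ is the same under both priors. This Gram matrix is a sum of independent contributions from the $L$ blocks and from the remaining $d-Lb$ standard normal coordinates. Replace the blocks one at a time. In each replacement, the other $L-1$ blocks only add an independent matrix with the same law on both sides. Hence
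$$
\mathrm{TV}\le L\,\mathrm{TV}(Q_0,Q_1), \tag{7}
$$
where $Q_r$ is the following law in dimension $D=d-Lb+b\in[d/2,d]$. Draw a uniform $D\times b$ matrix $V$ with orthonormal columns, and give individual $i$ the covariance $I+VA_iV^\top/2$, with the $A_i$ independent and uniform on $\mathcal A_r$.

*Step 2: expansion of the second moment.* Let $\ell_r$ be the density of $Q_r$ with respect to the standard Gaussian law, and take inner products in $L^2$ of that law. Then $2\,\mathrm{TV}(Q_0,Q_1)\le\|\ell_0-\ell_1\|$. Gaussian integration gives
$$
\langle\ell_r,\ell_s\rangle=\mathbb E_{V,V'}(1+g_{rs})^n,\qquad1+g_{rs}=\mathbb E_{A,A'}\det(I-M/4)^{-m/2}.
$$
Here $V'$ is an independent copy of $V$, the matrices $A$ and $A'$ are independent and uniform on $\mathcal A_r$ and $\mathcal A_s$, and $M=ARA'R^\top$ with $R=V^\top V'$. All members of both families have the same spectrum, so $\mathbb Eg_{rs}$ does not depend on $(r,s)$.

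Put $z=\|R\|_{\rm F}^2$. Then $|\mathrm{tr}M^k|\le z\min(1,z)^{k-1}$, and
$$
\det(I-tM/4)^{-m/2}=\exp\Big\{\frac m2\sum_{k\ge1}\frac{t^k\,\mathrm{tr}M^k}{4^kk}\Big\}\qquad(|t|\le1).
$$
It follows that $1+|g_{rs}|\le e^{mz}$. The coefficient of $t^k$ is bounded in absolute value by that of $(1-tz/4)^{-m/2}$, and hence by $(mz/8)^k$. Odd coefficients vanish on averaging over the sign of $A$. The averaged coefficient of $t^2$ is
$$
G_{rs}=\mathbb E_{A,A'}\{m^2(\mathrm{tr}M)^2/128+m\,\mathrm{tr}(M^2)/64\},\qquad|G_{rs}|\le m^2z^2 .
$$

If $z\le\nu^{-1/2}$, then $mz\le1$. In that case $|g_{rs}|\le m^2z^2\le1/n$ and $|g_{rs}-G_{rs}|\le m^4z^4$. For other $z$ we use $(1+|g_{rs}|)^n\le e^{nmz}$ and $n^2G_{rs}^2\le(nmz)^4\le24e^{nmz}$. The binomial theorem now gives
$$
\Big|(1+g_{rs})^n-1-ng_{rs}-\binom n2G_{rs}^2\Big|\le2\nu^3z^6+25e^{nmz}1\{z>\nu^{-1/2}\}. \tag{8}
$$

To integrate (8), write a $D\times b$ standard Gaussian matrix as $W=V'(W^\top W)^{1/2}$, with independent factors. Then $\mathbb E(W\mid V')=aV'$, where $a$ is at least the mean of the smallest singular value of $W$. Thus $a\ge D^{1/2}-b^{1/2}\ge D^{1/2}/2$ (Davidson & Szarek, 2001, Theorem II.13). By Jensen's inequality, $\mathbb Ef(z)\le\mathbb Ef(4\chi^2_{b^2}/D)$ for increasing convex $f$. In particular,
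$$
\mathbb Ez^6\le C(b^2/D)^6,\qquad\mathbb Ee^{Dz/16}\le2^{b^2/2}.
$$
Since $nm\le D/32$, the right side of (8) has mean at most
$$
C\nu^3b^{12}/d^6+25\cdot2^{b^2/2}\exp\{-d/(64\nu^{1/2})\}. \tag{9}
$$

*Step 3: the term involving two individuals.* Regard $T_r(V)=\mathbb E_A(VAV^\top\otimes VAV^\top)$ as a tensor of order four. Then $G_{rs}=\langle\mathcal LT_r(V),T_s(V')\rangle$, where $\mathcal L$ is $m^2/128$ times the identity plus $m/64$ times a permutation of the indices. Put
$$
\Theta=\mathbb E_V\{T_0(V)\otimes T_0(V)-T_1(V)\otimes T_1(V)\}.
$$
By independence of $V$ and $V'$,
$$
\sum_{r,s}(-1)^{r+s}\mathbb EG_{rs}^2=\langle(\mathcal L\otimes\mathcal L)\Theta,\Theta\rangle\le m^4\|\Theta\|^2 .
$$

The tensor $\Theta$ has order eight and is invariant under $O(D)$. By the first fundamental theorem of invariant theory (Weyl, 1946), it lies in the span of the 105 tensors $e_\pi$ that are products of Kronecker deltas along a pairing $\pi$ of the indices. Their Gram matrix has diagonal entries $D^4$ and other entries at most $D^3$. For large $D$, therefore,
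$$
\|\Theta\|^2\le2D^{-4}\sum_\pi\langle\Theta,e_\pi\rangle^2 .
$$

Each $\langle\Theta,e_\pi\rangle$ is the difference, between the two families, of the mean of a product of traces. In this product, independent draws $A$ and $\tilde A$ from the same family each appear twice. Products containing $\mathrm{tr}A$ or $\mathrm{tr}\tilde A$ vanish. In both families,
$$
\mathrm{tr}A^2\,\mathrm{tr}\tilde A^2=b^2,\qquad\mathbb E(\mathrm{tr}A\tilde A)^2=b^2/(2p),\qquad\mathrm{tr}(A^2\tilde A^2)=b .
$$
The only remaining product is $\mathrm{tr}(A\tilde AA\tilde A)$. Its mean is $b$ for $\mathcal A_0$ and $b(1-1/p)$ for $\mathcal A_1$. Hence
$$
\|\Theta\|^2\le210\,b^2/(p^2D^4). \tag{10}
$$

*Step 4: conclusion.* In $\|\ell_0-\ell_1\|^2=\sum_{r,s}(-1)^{r+s}\langle\ell_r,\ell_s\rangle$, the terms $1$ and $n\mathbb Eg_{rs}$ cancel. Combining (7)–(10) gives
$$
\mathrm{TV}\le C\Big[\frac\nu{pd}+\frac{\nu^{3/2}b^5}{d^2}+d\,2^{b^2/4}\exp\Big\{-\frac d{128\nu^{1/2}}\Big\}\Big].
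$$
We have $\nu\le cd\log d$ and $b\le d^{1/20}$, and $p$ is of order $\log d$. The first term is therefore at most an absolute multiple of $c$. The other two tend to zero as $d\to\infty$, uniformly in $n$ and $m$. Taking $d_0$ large and $c$ small gives $\mathrm{TV}\le\alpha$. □

*Proof of Corollary 1.* If $m\ge\log d$, a large multiple of $n_*$ satisfies the conditions of Theorem 2(i). If $m<\log d$, then $n_*\ge d/m\ge d/\log d\ge\log d$, so a large multiple of $n_*$ satisfies those of Theorem 2(ii). Conversely, if $n\le cn_*/2$, then $n$ is at most $c$ times one of the two summands of $n_*$. One of the two cases of Theorem 3 then applies, and every test has risk at least $1-\alpha>\alpha$. □

## References

Auddy, A., Cai, T. T. & Li, H. (2024). Regressing multivariate Gaussian distribution on vector covariates for co-expression network analysis. Manuscript.

Bansil, M. & Kachkovskiy, I. (2026). On almost commuting matrices with respect to the normalized Hilbert–Schmidt norm. arXiv:2608.31000.

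Bhatia, R., Jain, T. & Lim, Y. (2019). On the Bures–Wasserstein distance between positive definite matrices. *Expositiones Mathematicae* **37**, 165–191.

Brandão, F. G. S. L. & Harrow, A. W. (2017). Quantum de Finetti theorems under local measurements with applications. *Communications in Mathematical Physics* **353**, 469–506.

Cai, T. T. & Ma, Z. (2013). Optimal hypothesis testing for high dimensional covariance matrices. *Bernoulli* **19**, 2359–2388.

Chao, R., Reichardt, B. W., Sutherland, C. & Vidick, T. (2017). Overlapping qubits. In *Innovations in Theoretical Computer Science*.

Damle, A., Lin, L. & Ying, L. (2015). Compressed representation of Kohn–Sham orbitals via selected columns of the density matrix. *Journal of Chemical Theory and Computation* **11**, 1463–1469.

Davidson, K. R. & Szarek, S. J. (2001). Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces*, vol. 1. North-Holland.

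Filonov, N. & Kachkovskiy, I. (2010). A Hilbert–Schmidt analog of Huaxin Lin's theorem. arXiv:1008.4002.

Flury, B. N. (1984). Common principal components in k groups. *Journal of the American Statistical Association* **79**, 892–898.

Glebsky, L. (2010). Almost commuting matrices with respect to normalized Hilbert–Schmidt norm. arXiv:1002.3082.

Hallin, M., Paindaveine, D. & Verdebout, T. (2013). Optimal rank-based tests for common principal components. *Bernoulli* **19**, 2524–2556.

Holevo, A. S. (1973). Bounds for the quantity of information transmitted by a quantum communication channel. *Problems of Information Transmission* **9**, 177–183.

Hough, J. B., Krishnapur, M., Peres, Y. & Virág, B. (2006). Determinantal processes and independence. *Probability Surveys* **3**, 206–229.

Ledoux, M. & Talagrand, M. (1991). *Probability in Banach Spaces*. Springer.

Petersen, A., Liu, X. & Divani, A. A. (2021). Wasserstein F-tests and confidence bands for the Fréchet regression of density response curves. *The Annals of Statistics* **49**, 590–611.

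Petersen, A. & Müller, H.-G. (2019). Fréchet regression for random objects with Euclidean predictors. *The Annals of Statistics* **47**, 691–719.

Powers, R. T. & Størmer, E. (1970). Free states of the canonical anticommutation relations. *Communications in Mathematical Physics* **16**, 1–33.

Raghavendra, P. & Tan, N. (2012). Approximating CSPs with global cardinality constraints using SDP hierarchies. In *ACM–SIAM Symposium on Discrete Algorithms*.

Tropp, J. A. (2015). An introduction to matrix concentration inequalities. *Foundations and Trends in Machine Learning* **8**, 1–230.

Weyl, H. (1946). *The Classical Groups*, 2nd ed. Princeton University Press.

Xu, H. & Li, H. (2025). Wasserstein F-tests for Fréchet regression on Bures–Wasserstein manifolds. *Journal of Machine Learning Research* **26**. arXiv:2404.03878.

Xu, Y., Düker, M.-C. & Matteson, D. S. (2024). Testing simultaneous diagonalizability. *Journal of the American Statistical Association* **119**, 1513–1525.

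Yazar, S. et al. (2022). Single-cell eQTL mapping identifies cell type–specific genetic control of autoimmune disease. *Science* **376**, eabf3041.
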